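\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}[1]{\widehat{#1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\question}[1]{\par\medskip\noindent\textbf{Question.} \textit{#1}\par\medskip}

\title{Learning Sparse Quantum States by a Knockout Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen recently proved that an $n$-qubit pure state with at most $k$ nonzero amplitudes can be learned to fidelity $1-\eps$ from $\widetilde O(k/\eps)$ copies, measured one at a time, in $\widetilde O(kn/\eps)$ time. We give a short, self-contained proof of this theorem. Our algorithm sorts the observed basis strings, interferes neighbours in pairs, discards the lighter string of each pair, and repeats. The analysis consists of one Chernoff bound, the polarization identity, and a one-line recursion. It needs no hashing, no random graphs, and no bucketing of probabilities.
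\end{abstract}

\section{Introduction}
A distribution on $k$ unknown strings can be learned by counting samples. For a superposition of $k$ unknown strings, counting gives only the magnitudes of the amplitudes. The phases have to be found by interference, and a fast algorithm must arrange this interference with very few gates per copy. Call an $n$-qubit pure state \emph{$k$-sparse} if it can be written as
\[
\ket{\psi}=\sum_{x\in S}\alpha_x\ket{x},\qquad \alpha_x=|\alpha_x|e^{i\theta_x}\neq0,
\]
for a set $S\subseteq\{0,1\}^n$ of at most $k$ strings. The learner knows $k$ but not $S$. We assume $2\le k\le 2^n$, since one measurement settles the case $k=1$. Our purpose is to give a simple proof of the main theorem of Sen \cite[Theorem~1.1]{Sen26}, which we state with explicit logarithmic factors.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$, and let $\ket\psi$ be an unknown $k$-sparse state on $n$ qubits. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a classical description of a state $\ket{\hat\psi}$ with $|\langle\psi|\hat\psi\rangle|^2\ge1-\eps$. It measures
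\[
O\!\left(\frac{k\,\log^3 k\,\log(k/\delta)}{\eps}\right)
\]
copies one at a time, spends $O(n\log k)$ time per copy, and uses $k\polylog(k/\eps)$ further time. For $\delta=1/n$, this is $\widetilde O(k/\eps)$ copies and $\widetilde O(kn/\eps)$ time.
\end{theorem}

Time counts one- and two-qubit gates, single-qubit measurements, and the steps of a classical random-access machine with words of logarithmic length. As in \cite{Sen26}, the classical machine may choose gates according to earlier outcomes, including outcomes on the current copy. No quantum random-access memory is used. Both bounds are within logarithmic factors of the lower bounds in \cite{Sen26}.

Sen derives a bound for mixed states from the pure case, and that reduction applies unchanged. A mixed state is $k$-sparse if at most $k$ of its diagonal entries are nonzero.

\begin{corollary}\label{cor:mixed}
A $k$-sparse $n$-qubit state of rank at most $r\le k$ can be learned to fidelity $1-\eps$, with probability at least $1-\delta$, from $M=O(kr\log^3k\,\log(k/\delta)/\eps)$ copies in $\poly(M,n)$ time.
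\end{corollary}

\subsection{Prior Work}
The only earlier proof of Theorem~\ref{thm:main} that we know of is the one in \cite{Sen26}. It learns the basis distribution in Hellinger distance, truncates it, and splits it into dyadic buckets. Within each bucket, random linear hash functions produce random partial matchings. A growth argument based on the Paley--Zygmund inequality shows that their union has logarithmic diameter. Phases are then estimated along the edges, with a separate accuracy and copy budget for each bucket. We use none of these steps, but we keep two of Sen's ideas. The first is to let a partial measurement choose which pair of strings a copy is spent on. The second is the CNOT circuit that moves the chosen pair onto one qubit.

The other close predecessor is the pure state algorithm of van Apeldoorn, Cornelissen, Gily\'en and Nannicini \cite[Section~4]{vACGN23}. It estimates the magnitudes, relabels the basis accordingly, and interferes pairs of basis states. We owe to that work the idea of passing phases along short paths through heavier strings. Relabelling every copy is expensive, however, and for sparse states this route takes $\widetilde O(nk^2/\eps)$ time \cite[Section~1.1]{Sen26}. The sparse tomography algorithm of Grewal and Liang \cite{GL25} is copy-optimal, but its running time is also at least quadratic in $k$.

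Assembling phases along a tree is a familiar idea. See \cite{ZPD23} for binary trees, and \cite{LWZ24} for spanning trees of a sparse support. Grewal, Gupta, He, Sen and Singhal \cite{GGHSS26} and Cho and Kim \cite{CK26} use the tree of prefixes to learn general pure states in time nearly linear in $2^n$. They merge estimates of entire subtrees, whereas we interfere just one string from each. Lee, Jiang and Sharma \cite{LJS26} learn sparse states from single-qubit measurements, at a higher polynomial cost in the sparsity.

What is new here is the choice of pairs. A knockout tournament on the sorted strings gives short paths through heavier strings, and each of its rounds can be measured by binary search.

\subsection{Technical Overview}
\paragraph{Choosing the pairs.} Measure a batch of copies in the computational basis, and let $q_x$ be the observed frequency of $x$. List the observed strings in numerical order. Match the first with the second, the third with the fourth, and so on. In each match, estimate the relative phase and eliminate the string with the smaller frequency. After at most $\lceil\log_2k\rceil$ rounds one champion remains. Following losers to winners links the phase of every string to that of the champion.

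\paragraph{Measuring a round.} The pairs of a round lie in disjoint intervals of integers. A binary search with $O(\log k)$ comparisons collapses a copy onto one of these intervals, and we interfere the pair found there. One batch of copies therefore serves all matches of the round, at a cost of $O(n\log k)$ per copy.

\paragraph{Bounding the error.} With $\widetilde O(1/\eta^2)$ copies per round, a match lost by $x$ has phase error $O(\eta/\sqrt{q_x})$. Frequencies never decrease on the way from $x$ to the champion, so the same bound holds for every match on that path. Multiplying by the magnitude $\sqrt{q_x}$ shows that the amplitude of $x$ has error $O(\eta\log k)$, however large or small $q_x$ is. This is why a single accuracy parameter suffices.

\subsection{Open Questions}
Two questions raised in \cite{Sen26} are not settled by our argument.

\question{How many of the logarithmic factors in Theorem~\ref{thm:main} can be removed?}

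In our copy bound, one factor of $\log k$ counts the rounds, and two come from adding errors along a path in the worst case.

\question{Can single-qubit Pauli measurements alone achieve $\widetilde O(kn/\eps)$ time?}

Our comparisons use Toffoli gates. Appendix~\ref{app:cnot} shows that CNOT gates and single-qubit Pauli measurements suffice, as they do in \cite{Sen26}, but this still entangles the qubits of a copy.

\section{The Pure State Algorithm}
We identify $n$-bit strings with the integers $0,\dots,2^n-1$. The letter $\omega$ always ranges over $\{1,i,-1,-i\}$, and we put $\arg0=0$.

\begin{algorithm}[H]
\caption{Tomography by a knockout tournament}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Copies of $\ket\psi$, and the parameters $k,\eps,\delta$.
\State Set $L=\lceil\log_2k\rceil$, \ $\eta=\sqrt{\eps/k}\,/\,(27L+1)$, \ and $N=\lceil\eta^{-2}\ln(10k/\delta)\rceil$.
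\State Measure $N$ copies in the computational basis. Let $q_x$ be the fraction with outcome $x$.
\State Let $T=\{x:q_x>0\}$, and let $W$ list the elements of $T$ in increasing order.
\While{$|W|>1$} \Comment{one round}
  \State Let $m=\lfloor|W|/2\rfloor$, and call the first $2m$ entries $x_1<y_1<\dots<x_m<y_m$.
  \State Measure $N$ fresh copies by Lemma~\ref{lem:measure}. Let $f_{j,\omega}$ be the fraction with outcome $(j,\omega)$.
  \For{$j=1,\dots,m$} \Comment{one match}
    \State Set $\Delta(x_j,y_j)=\arg\big(\sum_\omega\omega f_{j,\omega}\big)$, computed to within $\eta$.
    \State Set $\Delta(y_j,x_j)=-\Delta(x_j,y_j)$.
    \State Delete from $W$ the one of $x_j,y_j$ with smaller $q$, breaking ties arbitrarily.
    \State Record the other string as the \emph{parent} of the deleted one.
  \EndFor
\EndWhile
\State Let $c$ be the remaining string, and set $\hat\theta_c=0$.
\State In reverse order of deletion, set $\hat\theta_x=\hat\theta_y+\Delta(x,y)$, where $y$ is the parent of $x$.
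\State \Return the list $(x,q_x,\hat\theta_x)_{x\in T}$, which describes $\ket{\hat\psi}=\sum_{x\in T}\sqrt{q_x}\,e^{i\hat\theta_x}\ket x$.
\end{algorithmic}
\end{algorithm}

The analysis uses three lemmas. The first supplies the measurement for a round.

\begin{lemma}[Measuring all pairs of a round]\label{lem:measure}
Given an array of $n$-bit strings $x_1<y_1<\dots<x_m<y_m$, one copy of any state $\sum_x\alpha_x\ket x$ can be measured in time $O(n\log(2m))$ so that the outcome is either $\bot$ or a pair $(j,\omega)$, and
\[
\Pr[(j,\omega)]=\tfrac14\,|\alpha_{x_j}+\omega\,\alpha_{y_j}|^2 .
\]
\end{lemma}

\begin{proof}
Cut $\{0,\dots,2^n-1\}$ just before each of $x_2,\dots,x_m$. This gives intervals $I_1,\dots,I_m$ with $x_j,y_j\in I_j$. For a known threshold $t$, we can measure whether the register holds a value below $t$ using $O(n)$ gates: run a reversible bit-by-bit comparison, measure its output bit, and uncompute. Binary search over the thresholds $x_2,\dots,x_m$ thus measures the index $j$ of the interval with at most $\lceil\log_2m\rceil$ comparisons. It leaves the unnormalized state $\sum_{x\in I_j}\alpha_x\ket x$.

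Now look up $x_j$ and $y_j$. Since $x_j<y_j$, there is a position $s$ where $x_j$ has a $0$ and $y_j$ has a $1$. Apply a CNOT from qubit $s$ to every other position where they differ. This permutes the basis, fixes $x_j$, and sends $y_j$ to the string that differs from $x_j$ only at $s$. Measure all qubits other than $s$ in the computational basis, and output $\bot$ unless they agree with $x_j$. If they agree, qubit $s$ is left in the unnormalized state $\alpha_{x_j}\ket0+\alpha_{y_j}\ket1$.

Measure this qubit in the $X$ or $Y$ basis, chosen by a fair coin. Output $(j,\omega)$ if the result is $(\ket0+\overline\omega\ket1)/\sqrt2$. The overall probability of this outcome is $\frac12\cdot\frac12|\alpha_{x_j}+\omega\alpha_{y_j}|^2$.
\end{proof}

The second lemma is a classical form of the Chernoff bound \cite{Oka59}. Its short proof is included in Appendix~\ref{app:chernoff}.

\begin{lemma}[Square roots of frequencies]\label{lem:chernoff}
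If an event of probability $p$ occurs in a fraction $f$ of $N$ independent trials, then $\Pr\big[\,|\sqrt f-\sqrt p\,|>\eta\,\big]\le2e^{-N\eta^2}$ for every $\eta>0$.
\end{lemma}

The third lemma bounds the error of one match. We measure angles by $d(\theta)=|e^{i\theta}-1|$. This function is even and subadditive, and $d(\theta)\le\min\{2,|\theta|\}$.

\begin{lemma}[Phase error of a match]\label{lem:match}
Let $a,b$ be nonzero complex numbers, and let $p_\omega=\frac14|a+\omega b|^2$. Suppose that $|\sqrt{f_\omega}-\sqrt{p_\omega}|\le\eta$ for all four $\omega$, and put $z=\sum_\omega\omega f_\omega$. Then
\[
\min\{|a|,|b|\}\cdot d(\arg z-\arg a+\arg b)\le24\eta .
\]
\end{lemma}

\begin{proof}
Let $\mu=\max\{|a|,|b|\}$. If $\mu\le\eta$, the left side is at most $2\eta$. Otherwise, since $\sqrt{p_\omega}\le\mu$, we have $|f_\omega-p_\omega|\le\eta(2\mu+\eta)\le3\mu\eta$. Put $w=a\overline b$. Expanding the squares gives the polarization identity $w=\sum_\omega\omega p_\omega$, so $|z-w|\le12\mu\eta$. Hence
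\[
|a||b|\,d(\arg z-\arg w)=\big|\,|w|e^{i\arg z}-w\,\big|\le\big||w|-|z|\big|+|z-w|\le24\mu\eta .
\]
Divide by $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $T\subseteq S$, the list $W$ starts with at most $k$ entries. Each round halves its length, rounding up. So there are at most $L$ rounds and fewer than $k$ matches.

\medskip\noindent\emph{All frequencies are accurate.}
Apply Lemma~\ref{lem:chernoff} to the frequencies $q_x$ for $x\in S$. The first batch of copies determines all the matches, so after conditioning on it we can also apply the lemma to the four frequencies of each match. There are fewer than $5k$ frequencies in total. Except with probability $10ke^{-N\eta^2}\le\delta$, the square root of each is within $\eta$ of the square root of its probability. Assume this from now on.

\medskip\noindent\emph{All amplitudes are accurate.}
Choose the global phase of $\ket\psi$ so that $\theta_c=0$. Let $x$ have parent $y$. By Lemmas~\ref{lem:measure} and~\ref{lem:match}, allowing an extra $\eta$ for rounding,
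\[
\min\{|\alpha_x|,|\alpha_y|\}\cdot d\big(\Delta(x,y)-\theta_x+\theta_y\big)\le25\eta .
\]
This holds whichever of $x,y$ comes first in the list, because $d$ is even. Since $q_x\le q_y$, we have $\sqrt{q_x}\le\min\{|\alpha_x|,|\alpha_y|\}+\eta$. Together with $d\le2$, this gives
\[
\sqrt{q_x}\;d\big(\Delta(x,y)-\theta_x+\theta_y\big)\le27\eta .
\]
Define $E_x=\sqrt{q_x}\,d(\hat\theta_x-\theta_x)$ for $x\in T$. Using $\hat\theta_x=\hat\theta_y+\Delta(x,y)$, and $q_x\le q_y$ once more, we get
\[
E_x\le\sqrt{q_x}\,d(\hat\theta_y-\theta_y)+27\eta\le E_y+27\eta .
\]
A parent survives the round in which its child is deleted, so following parents leads from any $x\in T$ to $c$ in at most $L$ steps. As $E_c=0$, it follows that $E_x\le27L\eta$. Therefore
\[
\big|\sqrt{q_x}\,e^{i\hat\theta_x}-\alpha_x\big|\le E_x+\big|\sqrt{q_x}-|\alpha_x|\big|\le(27L+1)\eta=\sqrt{\eps/k}.
\]
For $x\in S\setminus T$ we have $q_x=0$, so the error in this amplitude is $|\alpha_x|\le\eta\le\sqrt{\eps/k}$ as well. Both states vanish outside $S$, and thus $\|\ket{\hat\psi}-\ket\psi\|^2\le\eps$. Both are unit vectors, so $\operatorname{Re}\langle\psi|\hat\psi\rangle\ge1-\eps/2$, and $|\langle\psi|\hat\psi\rangle|^2\ge1-\eps$.

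\medskip\noindent\emph{Cost.}
The algorithm measures at most $(L+1)N=O(k\log^3k\,\log(k/\delta)/\eps)$ copies, each separately. An outcome of the first batch is tallied in a balanced search tree with at most $k$ keys. This takes $O(n\log k)$ time per copy and also sorts $T$. Each later copy takes $O(n\log k)$ time by Lemma~\ref{lem:measure}. Updating $W$ takes $O(nk)$ time per round, which is absorbed because $N\ge k$. Finally, the fewer than $k$ angles are computed to $O(\log(k/\eps))$ bits and summed, in time $k\polylog(k/\eps)$.
\end{proof}

\section{The Mixed State Algorithm}
For completeness we recall the reduction from \cite[Section~4]{Sen26}, which follows \cite{PSTW25}. It rests on the following result, which played no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Random purification \cite{TWZ25,PSTW25}]\label{thm:purify}
For all $M$, $n$ and $r\le2^n$, there is a channel with the following property. For every $n$-qubit state $\rho$ of rank at most $r$, it maps $\rho^{\otimes M}$ to $\mathbb E_\phi\big[(\ket\phi\!\bra\phi)^{\otimes M}\big]$, where $\ket\phi\in\mathbb C^{2^n}\otimes\mathbb C^r$ is a random purification of $\rho$. The channel can be implemented to diamond-norm error $\gamma$ in time $\poly(M,n,\log(1/\gamma))$.
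\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
Every purification $\ket\phi\in\mathbb C^{2^n}\otimes\mathbb C^r$ of $\rho$ satisfies $\|(\bra x\otimes I)\ket\phi\|^2=\bra x\rho\ket x$. It is therefore a $kr$-sparse state on $n+\lceil\log_2r\rceil\le2n$ qubits. Apply Theorem~\ref{thm:purify} with $\gamma=\delta/2$, and run Algorithm~\ref{alg:main} on the result with parameters $kr,\eps,\delta/2$. Return its output $\ket{\hat\phi}$ as a description of $\hat\rho=\Tr_2\ket{\hat\phi}\!\bra{\hat\phi}$.

A partial trace cannot decrease fidelity. So for each fixed $\ket\phi$, the fidelity of $\hat\rho$ with $\rho$ is at least $1-\eps$, except with probability $\delta/2$. The error in the channel adds at most $\delta/2$ to this probability. The stated bounds follow because $kr\le k^2$.
\end{proof}

\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{The Chernoff Bound}\label{app:chernoff}
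\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
The case $p=0$ is trivial. Otherwise, for $a>0$ put $\lambda=\frac12\ln(a/p)$. Markov's inequality and the bound $1+t\le e^t$ give
\[
\Pr[\lambda f\ge\lambda a]\le e^{-N\lambda a}\big(1+p(e^\lambda-1)\big)^N
\le e^{Na(e^{-\lambda}-1)+Np(e^\lambda-1)}=e^{-N(\sqrt a-\sqrt p)^2}.
\]
For the upper tail take $a=(\sqrt p+\eta)^2$. The lower tail is empty unless $\sqrt p>\eta$, in which case take $a=(\sqrt p-\eta)^2$.
\end{proof}

\section{Using Only CNOT Gates}\label{app:cnot}
Theorem~\ref{thm:main} does not restrict the gate set, so this appendix is not needed for its proof. It shows that the tournament can also be run with only CNOT gates and single-qubit Pauli measurements. For this we borrow the random linear maps of \cite{Sen26}, although one injective map is enough.

Set $L=2\lceil\log_2k\rceil$ and replace $\delta$ by $\delta/2$ in Algorithm~\ref{alg:main}. A uniformly random matrix $A\in\mathbb F_2^{L\times n}$ sends two given distinct strings to the same value with probability $2^{-L}\le k^{-2}$. It is therefore injective on $T$ with probability at least $1/2$, and this can be checked classically in $O(nk\log k)$ time. Except with probability $\delta/2$, one of $\lceil\log_2(2/\delta)\rceil$ independent attempts succeeds.

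In round $t=1,\dots,L$, match two surviving strings $x<y$ when $Ax$ and $Ay$ agree in their first $L-t$ bits. By induction, the survivors at the start of round $t$ have distinct hash prefixes of length $L-t+1$. Hence at most two of them share a prefix of length $L-t$, and exactly one string survives round $L$.

In Lemma~\ref{lem:measure}, replace the binary search by computing the first $L-t$ bits of $Ax$ into ancillas and measuring them. This takes $O(n\log k)$ CNOT gates. If no match has the observed prefix, output $\bot$. Otherwise continue as in the lemma with the unique match that does. The outcome probabilities are the same as before, so the proof of Theorem~\ref{thm:main} gives the same bounds.

\end{document}
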